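# Minimax Treatment Allocations When the Target Population Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariate-dependent Neyman allocation minimizes the asymptotic variance bound for the average treatment effect in every target population for which that bound is finite. This article determines how close one design can come to being optimal for all targets that are mutually absolutely continuous with the trial population. A design is judged by the sample size needed to detect a small effect with a one-sided test, relative to the best adaptive design tailored to the target. The covariate distributions are assumed known at the analysis, and the conditional standard deviations are known, with ratio between $\kappa<1$ and $1/\kappa$. Both outcome regressions lie in one convex symmetric class that is compact up to constants. In the worst case over such models and targets, the limiting sample size ratio is exactly $1/\kappa$ for the Neyman allocation and $2/(1+\kappa^2)$ for 1:1 allocation. The best worst-case ratio of any design, adaptive or not, is an explicit constant that exceeds 1 and is smaller than both. It is attained by assigning fewer patients to the more variable arm. The lower bounds use a specially constructed nonparametric model and density ratios that are not square integrable.

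## 1 Introduction

When two treatments produce outcomes with different variances, the classical advice is to allocate patients in proportion to the standard deviations (Neyman, 1934). Applying this rule at each value of the baseline covariates minimizes the nonparametric variance bound for the average treatment effect (ATE) (Hahn, Hirano and Karlan, 2011; Zhang, Zhang and Liu, 2023). Stratified and response-adaptive designs cannot improve on the minimized bound (Armstrong, 2022). Zhang, Zhang and Liu (2025) showed that the same covariate-dependent randomization (CDR) design remains optimal when trial results are carried to a different population, whatever its covariate distribution. Likewise, the treatment split in the target-robust designs of Dang, Pham and Nguyen (2026) is the Neyman split. This invariance matters because the target is often chosen after the trial has ended.

The invariance concerns a fixed target with a finite variance bound. For a target that emphasizes patients who are rare in the trial, the bound can be infinite (Khan and Tamer, 2010) or a poor guide at the available sample size. Precision then depends on how much can be borrowed from similar patients, which is measured by a modulus of continuity (Donoho, 1994; Armstrong and Kolesár, 2018, 2021; Mou et al., 2023). These results take the assignment mechanism as given, although Armstrong and Kolesár (2021) note that their criterion could be used to compare assignments. They do not determine how much is lost by choosing the design before the target. Other known limitations of the Neyman allocation concern estimated variances (Zhao, 2023; Cai and Rafi, 2024) or fixed alternatives (Azriel, Mandel and Rinott, 2012). Neither issue arises here.

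This article finds the exact worst-case cost of not knowing the target. We assume known variances, known covariate distributions at the analysis, and a convex symmetric regression class, compact up to constants, that is common to both arms. If the standard deviations differ by at most a factor $1/\kappa$, the Neyman allocation asymptotically needs at most $1/\kappa$ times as many patients as a tailored design. We construct a model in which this factor is sharp, and in which no design with the same limiting overall proportion does better. We then give a CDR design with a smaller factor $\Gamma(\kappa)$, and prove that no design can improve on it in that model, even if it sees all covariates in advance and adapts to outcomes. For $\kappa=1/2$, the factors are 2 for the Neyman allocation, 1.6 for 1:1 allocation, and about 1.50 for the minimax design.

Section 2 defines the criterion and states the results. Section 3 gives numerical values and an example, and Section 4 discusses their scope. All proofs appear in the Supplementary Materials at the end.

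## 2 Minimax Treatment Allocations

### 2.1 Preliminaries

Patients are independent copies of $(W,Y(0),Y(1))$, where the covariate $W$ has a known distribution $F$. Write $m_a(w)=\mathrm E\{Y(a)\mid W=w\}$ and $v_a(w)=\sigma_a(w)^2=\operatorname{var}\{Y(a)\mid W=w\}$. The model consists of all outcome distributions satisfying two assumptions.

**Assumption 1.** The functions $v_0,v_1$ are known and bounded away from 0 and $\infty$. For a fixed $K\ge3$, we have $\mathrm E[\{Y(a)-m_a(W)\}^4\mid W]\le Kv_a(W)^2$.

**Assumption 2.** Both $m_0$ and $m_1$ belong to $\mathcal M=\{c+g:c\in\mathbb R,\ g\in\mathcal M_0\}$, where $\mathcal M_0=-\mathcal M_0$ is a known, nonempty, compact, convex subset of $L^\infty(F)$.

Assumption 1 allows normal errors. Assumption 2 covers, for example, the functions with a given Lipschitz constant on a bounded subset of $\mathbb R^d$.

As in Zhang, Zhang and Liu (2025), a *target* is any distribution $F^*$ that is mutually absolutely continuous with $F$. Its density ratio is $r=dF^*/dF$, and its ATE is $\Delta^*=\int(m_1-m_0)\,dF^*$.

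An *allocation rule* for $n$ patients chooses each treatment $A_i$ using $W_1,\dots,W_n$, the earlier outcomes and an independent random seed. The outcome $Y_i=Y_i(A_i)$ is then observed. A *design* $D=(D_n)$ consists of one rule for each $n$. The CDR design $p$ assigns treatment $a$ independently with probability $p_a(W_i)$, where $p_1=p$ and $p_0=1-p$. The Neyman allocation is $p_{\rm opt}=\sigma_1/(\sigma_0+\sigma_1)$.

Fix $\alpha,\beta\in(0,1/2)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha+z_\beta$. A rule is *adequate* for $(F^*,\delta)$ if some test has level $\alpha$ whenever $\Delta^*\le0$ and power at least $1-\beta$ whenever $\Delta^*\ge\delta$. The test may depend on $F^*$ and $\delta$.

Let $N(D)$ be the least $n_0$ such that $D_n$ is adequate for all $n\ge n_0$. Let $N_{\min}$ be the least $n$ for which some rule is adequate. Both depend on $(F^*,\delta)$. The cost of using $D$ for every target is measured by
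$$
R(D)=\sup_{F^*}\limsup_{\delta\downarrow0}\frac{N(D)}{N_{\min}},
\qquad
\bar R(D)=\limsup_{\delta\downarrow0}\sup_{F^*}\frac{N(D)}{N_{\min}}.
$$
Since $R\le\bar R$, we prove upper bounds for $\bar R$ and lower bounds for $R$.

### 2.2 The Case of a Known Target

Let $\mathcal H=\mathcal M-\mathcal M=2\mathcal M$. Call a pair $h=(h_0,h_1)\in\mathcal H^2$ *feasible* if
$$
\ell(h):=\int(h_0+h_1)\,dF^*\ge\delta .
$$
Raising $m_1$ by $h_1$ and lowering $m_0$ by $h_0$ then increases $\Delta^*$ by at least $\delta$. Define
$$
\|h\|_p^2=\int\sum_a\frac{p_ah_a^2}{v_a}\,dF,\qquad
I(p)=\inf_{h\text{ feasible}}\|h\|_p^2,\qquad
J(h)=\int\max_a\frac{h_a^2}{v_a}\,dF .
$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold uniformly over targets.*

*(a) For each $\epsilon>0$, $N(p)I(p)\to z^2$ as $\delta\downarrow0$, uniformly over $p$ with values in $[\epsilon,1-\epsilon]$.*

*(b) $N_{\min}I(p)\le z^2+o(1)$ as $\delta\downarrow0$, uniformly over $p$ with values in $[0,1]$.*

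*(c) $N_{\min}J(h)\ge z^2-o(1)$ for feasible $h$, uniformly as $\|h\|_\infty\to0$.*

This lemma adapts the two-point method of Donoho (1994) and Armstrong and Kolesár (2018) to random covariates and adaptive assignment.

*Remark 1.* Suppose that $\mathrm E\{r(W)^2\}<\infty$ and that the span of $\mathcal M$ is dense in $L^2(F)$. For $p$ bounded away from 0 and 1,
$$
\delta^2N(p)\to z^2\,\mathrm E\left[r(W)^2\left\{\frac{v_1(W)}{p(W)}+\frac{v_0(W)}{1-p(W)}\right\}\right],
$$
and $N(p_{\rm opt})/N_{\min}\to1$. Up to a constant factor, this expectation is the design-dependent part of each variance bound in Zhang, Zhang and Liu (2025). The two criteria therefore agree on such targets.

### 2.3 The Case of an Unknown Target

For a CDR design $p$ and $\theta\in[0,1]$, define
$$
B_a=\frac{(1-\theta)^2}{p_a}+\frac{\theta^2v_{1-a}}{v_a\,p_{1-a}},
\qquad
C(p)=\min_{0\le\theta\le1}\ \operatorname*{ess\,sup}_w\ \max\{B_0(w),B_1(w)\}.
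$$
For $0<\kappa<1$, let
$$
\Gamma(\kappa)=\min_{0\le t<\kappa}\frac{1-t^4}{(1+t)^2}\left(\frac1{1-t^2\kappa^2}+\frac1{1-t^2/\kappa^2}\right).\tag{1}
$$
The objective decreases at 0 and diverges at $\kappa$, so it has a minimizer $t_\kappa\in(0,\kappa)$. Define the CDR design $p^\dagger$ by
$$
\frac{p^\dagger(w)}{1-p^\dagger(w)}=\frac{1-t_\kappa^2\,v_1(w)/v_0(w)}{1-t_\kappa^2\,v_0(w)/v_1(w)}.\tag{2}
$$

**Theorem 1.** *Under Assumptions 1 and 2, $\bar R(p)\le C(p)$ for every $p$ bounded away from 0 and 1. If also $\kappa\le\sigma_0(w)/\sigma_1(w)\le1/\kappa$ for all $w$, then*
$$
\bar R(p_{\rm opt})\le\frac1\kappa,\qquad
\bar R(1/2)\le\frac2{1+\kappa^2},\qquad
\bar R(p^\dagger)\le\Gamma(\kappa).
$$

The design $p^\dagger$ does not depend on $F$, $F^*$ or $\mathcal M$. Unlike $p_{\rm opt}$, it assigns less than half of the patients to whichever arm has the larger conditional variance.

### 2.4 Extension to Adaptive Designs

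We now show that all three bounds are exact, and that adaptive designs cannot improve on the last. Let $F$ be uniform on $[0,1)$. For $j\ge0$, put $L_j=2^{-j^2}$ and $\eta_j=2^{-j^5}$, and let $\mathcal P_j$ partition $[0,1)$ into intervals of length $\eta_j$. Take
$$
\mathcal M=\{m:\ \operatorname{ess\,sup}m-\operatorname{ess\,inf}m\le L_j/2\text{ on every interval of }\mathcal P_j,\ j\ge0\}.\tag{3}
$$
The mean-zero members form a closed, bounded, convex, symmetric set. Each is uniformly within $L_j$ of a step function on $\mathcal P_j$, so the set is compact and Assumption 2 holds. The class contains every function with Lipschitz constant $1/2$, so its span is dense in $L^2(F)$.

Say that $D$ has *limiting proportion* $\pi$ if $n^{-1}\sum_iA_i\to\pi$ in probability, uniformly over normal outcome distributions with constant means in $[-1,1]$.

**Theorem 2.** *Let $F$ be uniform, let $\mathcal M$ be given by (3), and let Assumption 1 hold with constant variances and $\sigma_0/\sigma_1=\kappa<1$.*

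*(a) Every design with limiting proportion $\pi\in(0,1)$ satisfies*
$$
R(D)\ge C(\pi)\ge\frac1{1-\pi+\pi\kappa^2}.
$$
*In particular, $R(D)\ge1/\kappa$ at the Neyman proportion $\pi=1/(1+\kappa)$, and $R(D)\ge2/(1+\kappa^2)$ at $\pi=1/2$.*

*(b) Every design satisfies $R(D)\ge\min_\pi C(\pi)=\Gamma(\kappa)$. Every minimizing $\pi$ is less than $1/2$, and*
$$
\frac2{1+\kappa}\le\Gamma(\kappa)<\frac2{1+\kappa^2}<\frac1\kappa .\tag{4}
$$

In this model, simple randomization with probability $\pi$ thus has $R=\bar R=C(\pi)$. No stratified, matched or response-adaptive design with that limiting proportion has a smaller ratio.

In terms of the variance bound, the Neyman allocation improves on 1:1 allocation by at most the factor $2(1+\kappa^2)/(1+\kappa)^2$. This is smaller than $2/(1+\kappa)$. The unavoidable worst-case cost of not knowing the target therefore exceeds the largest gain that the Neyman allocation offers in the variance bound.

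*Remark 2.* The fixed targets used to prove Theorem 2 have $\mathrm E\{r(W)^2\}=\infty$. For $\bar R$, the same lower bounds hold when targets are restricted to post-stratification on two strata. Each such target has a bounded density ratio.

## 3 Numerical Results

### 3.1 Worst-Case Ratios

Table 1 evaluates the three sharp bounds. The shares are those of the more variable arm when the variances are constant.

**Table 1.** Worst-case sample size ratios and allocation shares.

| $1/\kappa$ | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Ratio for $p_{\rm opt}$ | 1.25 | 1.50 | 2.00 | 3.00 | 5.00 |
| Ratio for 1:1 | 1.22 | 1.38 | 1.60 | 1.80 | 1.92 |
| Ratio for $p^\dagger$ | 1.18 | 1.31 | 1.50 | 1.70 | 1.87 |
| Share under $p_{\rm opt}$ | 0.56 | 0.60 | 0.67 | 0.75 | 0.83 |
| Share under $p^\dagger$ | 0.42 | 0.42 | 0.43 | 0.45 | 0.47 |

### 3.2 Example

A limiting case with two strata shows the mechanism. The target is a subgroup comprising 5% of the trial. Outcomes are normal with $\sigma_1=2$ and $\sigma_0=1$. In each arm, the subgroup mean is within $1/4$ of the mean for the other patients. Take $\delta=1$, $\alpha=0.025$ and $\beta=0.2$.

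With fixed cell counts, the required sample size is $z^2/I$, apart from rounding (Armstrong and Kolesár, 2018). Here
$$
I(\pi)=\min_x\left\{\frac\pi4\varphi(x)+(1-\pi)\varphi(1-x)\right\},
\qquad
\varphi(x)=0.05x^2+0.95(|x|-1/2)_+^2 .
$$
This gives about 1,275 patients for the Neyman allocation, 1,086 for 1:1 allocation, and 1,049 for $\pi=0.43$.

A tailored design assigns the subgroup to control and everyone else to treatment. It has $I=(1/2)^2/(1/0.05+4/0.95)$ and needs about 760 patients. It uses the scarce subgroup patients where their outcomes are precise, and borrows information about the noisy arm from everyone else.

## 4 Concluding Remarks

Under Assumptions 1 and 2, one design can serve every target within the asymptotic factor $\Gamma(\kappa)$, and this factor cannot be reduced in general. The Neyman allocation remains optimal for each fixed target covered by Remark 1, but its worst-case guarantee is weaker than that of 1:1 allocation.

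The constants are worst cases over regression classes and covariate distributions, and a particular model may permit smaller ones. The results concern the ATE, use the same class in both arms, and exclude sampling error in the target distribution. The lower bounds use normal errors and do not cover models restricted to binary outcomes.

## Supplementary Materials

### S1. A Testing Inequality

Change the sign of the control outcome. The regressions become $\mu=(-m_0,m_1)\in\mathcal M^2$, and $\Delta^*=\ell(\mu)$, so the arms play symmetric roles. Let $\langle\cdot,\cdot\rangle_p$ be the inner product associated with $\|\cdot\|_p$, and put $\mu^\circ=(\delta/4,\delta/4)$. For feasible $h$, the pairs $\mu^\pm=\mu^\circ\pm h/2$ belong to $\mathcal M^2$ and satisfy $\ell(\mu^-)\le0$ and $\ell(\mu^+)\ge\delta$.

The next lemma uses the auxiliary-observation device of Armstrong (2022). It is essentially the adaptive composition property of Gaussian experiments (Smith and Thakurta, 2022).

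**Lemma S1.** *Suppose the errors are normal. Let $h=\mu'-\mu$ and $U=\sum_ih_{A_i}(W_i)^2/v_{A_i}(W_i)$. For every allocation rule, test $\phi$ and $u>0$,*
$$
\mathrm E_{\mu'}\phi\le\Phi\{\Phi^{-1}(\mathrm E_\mu\phi)+\sqrt u\}+\mathrm{pr}_{\mu'}(U>u).
$$

*Proof.* The $i$th term of $U$ is known before $Y_i$ is observed. Stop just before any outcome that would take the running sum above $u$, and let $U'\le u$ be the sum accumulated. Append an observation that is $N(0,1)$ under $\mu$ and $N(\sqrt{u-U'},1)$ under $\mu'$.

The log likelihood ratio of this modified experiment is $Z-u/2$. Under $\mu$, $Z$ is a sum of conditionally centered normal variables whose predictable variances total $u$. Thus $\mathrm E_\mu\exp(\lambda Z-\lambda^2u/2)=1$ for every $\lambda$, and $Z\sim N(0,u)$. Apply the Neyman–Pearson lemma to $\phi\,1(U\le u)$, which is a test in the modified experiment. ∎

Apply the lemma to $(\mu^-,\mu^+)$. For feasible $h$ and $0<u<z^2$, a rule is not adequate if
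$$
\mathrm{pr}_{\mu^+}(U>u)<1-\beta-\Phi(\sqrt u-z_\alpha).\tag{5}
$$
The right side is positive.

### S2. Proofs of Lemma 1 and Remark 1

*Part (c).* Fix $0<u'<u<z^2$ and suppose $nJ(h)\le u'$. Under any rule, $U\le\sum_i\max_a h_a(W_i)^2/v_a(W_i)$. This sum has mean at most $u'$ and variance $O(\|h\|_\infty^2)$. Chebyshev's inequality gives (5) once $\|h\|_\infty$ is small. Let $u'\uparrow z^2$.

*Part (a).* The set $\mathcal H$ is closed in $L^\infty(F)$, and its $L^2(F)$-bounded subsets are relatively compact there. It follows that
$$
\sup\{\|g\|_\infty:g\in\mathcal H,\ \|g\|_{L^2(F)}\le\xi\}\to0\qquad(\xi\downarrow0),\tag{6}
$$
and that $I=I(p)$ is positive and attained at some $h$. The constant pair $(\delta,0)$ is feasible, so $I=O(\delta^2)$. By (6), $\|h\|_\infty\to0$ uniformly.

Under the design $p$, $U$ is a sum of independent terms with mean $nI$ and variance $O(nI\|h\|_\infty^2)$. The argument for (c) therefore gives $N(p)I\ge z^2-o(1)$.

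For the reverse inequality, use the first $k=\lceil1/\delta\rceil$ patients as a pilot. In each arm, fit least squares over a finite sup-norm $\xi$-net of $\mathcal M_0$, with a free intercept. The fit is location equivariant, so we may take the true regression to lie in $\mathcal M_0$. By Assumption 1, the finitely many residual means and variances converge in probability, uniformly over the model and $p$. The fit therefore has $L^2(F)$ error at most $\xi/\sqrt\epsilon+o_{\rm pr}(1)$. Let $\xi$ decrease sufficiently slowly with $k$. By (6), we obtain $\hat\mu\in\mathcal M^2$ with $\|\hat\mu-\mu\|_\infty\to0$ in probability, uniformly.

Form the augmented weighting statistic (cf. Robins, Rotnitzky and Zhao, 1994)
$$
T=\langle h,\hat\mu-\mu^\circ\rangle_p+\frac1{n-k}\sum_{i>k}\frac{h_{A_i}(W_i)}{v_{A_i}(W_i)}\{Y_i-\hat\mu_{A_i}(W_i)\}.
$$
Given the pilot, its mean is $\langle h,\mu-\mu^\circ\rangle_p$. Since $h$ has least norm in a convex set, $\langle h,g\rangle_p\ge I$ for every feasible $g$. The pair $2(\mu-\mu^\circ)$ is feasible under the alternative, and its negative is feasible under the null. The mean of $T$ is thus at least $I/2$ under the alternative and at most $-I/2$ under the null.

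On pilot events of probability tending to one, each summand has conditional variance $\{1+o(1)\}I$ and third absolute central moment $O(\|h\|_\infty I)$. Fix $\zeta>0$ and take any $n$ with $(n-k)I\ge(z+2\zeta)^2$. The Berry–Esseen error for $T$ is then $O(\|h\|_\infty)$. Reject when
$$
T>-I/2+(z_\alpha+\zeta)\sqrt{I/(n-k)}.
$$
The error probabilities are at most $\Phi(-z_\alpha-\zeta)+o(1)$ and $\Phi(-z_\beta-\zeta)+o(1)$, which are eventually below $\alpha$ and $\beta$. Since $kI\to0$ and $\zeta$ is arbitrary, (a) follows.

*Part (b).* The design $p'=\epsilon+(1-2\epsilon)p$ satisfies $I(p')\ge(1-2\epsilon)I(p)$ and $N_{\min}\le N(p')$. Apply (a) and let $\epsilon\downarrow0$. ∎

For Remark 1, put $g_a^*=rv_a/p_a$. Then $\ell(h)=\langle g^*,h\rangle_p$, so $I(p)\ge\delta^2/\|g^*\|_p^2$. Approximate $g^*$ in $L^2(F)$ by a pair $g$ from the span of $\mathcal M$. For small $\delta$, the pair $\delta g/\ell(g)$ is feasible, so this bound is asymptotically attained. When $p=p_{\rm opt}$, we also have $J(g^*)=\|g^*\|_p^2$. Parts (a) and (c) now give both claims.

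### S3. Proof of Theorem 1

Let $h$ attain $I(p)$, let $\theta$ attain $C(p)$, and mix the two arms:
$$
\tilde h_a=(1-\theta)h_a+\theta h_{1-a}.
$$
This pair is feasible because $\mathcal H$ is convex and $\tilde h_0+\tilde h_1=h_0+h_1$. Also, $\|\tilde h\|_\infty\to0$ uniformly over targets. By the Cauchy–Schwarz inequality, at every $w$,
$$
\frac{\tilde h_a^2}{v_a}\le B_a\sum_b\frac{p_bh_b^2}{v_b}.
$$
Hence $J(\tilde h)\le C(p)I(p)$. Parts (a) and (c) of Lemma 1 give $\bar R(p)\le C(p)$.

For the particular designs, write $s=\sigma_{1-a}/\sigma_a\le1/\kappa$. Under $p_{\rm opt}$, $B_a=(1+s)\{(1-\theta)^2+\theta^2s\}$, which is at most $1/\kappa$ when $\theta=\kappa/(1+\kappa)$. Under 1:1 allocation, $B_a=2\{(1-\theta)^2+\theta^2s^2\}$, which is at most $2/(1+\kappa^2)$ when $\theta=\kappa^2/(1+\kappa^2)$.

Finally, put $t=\theta/(1-\theta)$ and $\rho=v_1/v_0$. The equation $B_0=B_1$ is equivalent to
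$$
\frac{1-t^2\rho}{p}=\frac{1-t^2/\rho}{1-p}.\tag{7}
$$
For $t<\kappa$, solving for $p$ and substituting gives
$$
B_0=B_1=\frac{1-t^4}{(1+t)^2}\left(\frac1{1-t^2\rho}+\frac1{1-t^2/\rho}\right).\tag{8}
$$
The last factor equals $\sum_{k\ge0}t^{2k}(\rho^k+\rho^{-k})$, which increases with $|\log\rho|$. Taking $t=t_\kappa$ gives $C(p^\dagger)\le\Gamma(\kappa)$. ∎

### S4. Proof of Theorem 2

We first hide a two-stratum problem from the design, and then choose the hardest such problem.

A *table* consists of weights $f_0,f_1>0$ summing to one, and numbers $x_{ab}\ge0$, not all zero, such that
$$
x_{00}+x_{11}=x_{01}+x_{10}.
$$
Here $a$ indexes the arm and $b$ the stratum. Put
$$
J_a=\sum_b\frac{f_bx_{ab}^2}{v_a},\qquad
V=\frac{v_0}{f_0}+\frac{v_1}{f_1},\qquad
J_*=\frac{(x_{00}+x_{11})^2}{V}.
$$

**Lemma S2.** *In the model of Theorem 2, every table and design satisfy $R(D)\ge J_*/\bar J$ with $\bar J=\max(J_0,J_1)$. If $D$ has limiting proportion $\pi\in(0,1)$, this also holds with $\bar J=\pi J_1+(1-\pi)J_0$.*

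*Proof.* By continuity, assume that $f_0$ is a dyadic rational and $x_{10}\ne x_{11}$. After rescaling, and interchanging both sets of labels if necessary,
$$
x_{10}-x_{11}=x_{00}-x_{01}=1 .
$$
The proof does not use the ordering of the variances, so this interchange is harmless. Fix $0<u'<u<z^2$, and for large $j$ set
$$
\tau_j=2^{-j^3},\quad q_j=2^{-j^4},\quad
\delta_j=\tau_jL_j(x_{00}+x_{10}),\quad
n_j=\left\lfloor\frac{u'}{q_jL_j^2\bar J}\right\rfloor .
$$

*Step 1: choosing the strata.* Select each interval of $\mathcal P_j$ independently with probability $q_j$, and let $Q_j$ be the union of those selected. Independently in each selected interval, put a uniformly random subset of its $\mathcal P_{j+1}$-subintervals, comprising exactly the fraction $f_0$, into $S_{j0}$. Let $S_{j1}=Q_j\setminus S_{j0}$ and
$$
h_a=L_j(x_{a0}1_{S_{j0}}+x_{a1}1_{S_{j1}}).
$$
The oscillation of $h_a$ is zero on intervals of $\mathcal P_{j+1}$ and at most $L_j$ on intervals of $\mathcal P_j$. Its total oscillation is $O(L_j)=o(L_{j-1})$. Thus $h\in\mathcal H^2$ for large $j$.

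Run $D_{n_j}$ with normal errors and means $\mu^\circ=(\delta_j/4,\delta_j/4)$. The data are independent of the random strata. With $U$ as in Lemma S1,
$$
\mathrm E(U\mid\text{data})=q_jL_j^2\sum_iJ_{A_i}\le u'+o_{\rm pr}(1)
$$
for either definition of $\bar J$. Given the data, the intervals of $\mathcal P_j$ contribute independently to $U$. An interval containing $k$ patients contributes variance $O(q_jL_j^4k^2)$. The squared counts have expected sum at most $n_j+n_j^2\eta_j$, so
$$
\mathrm E\operatorname{var}(U\mid\text{data})=O(L_j^2+\eta_j/q_j)\to0 .
$$
Also, $\operatorname{var}\{F(Q_j)/q_j\}\le\eta_j/q_j$. Therefore the expectation of
$$
\mathrm{pr}_{\mu^\circ}(U>u\mid\text{strata})+|F(Q_j)/q_j-1|
$$
tends to zero. Fix nonrandom strata for which this quantity tends to zero. For a large $j_0$, define the target
$$
F^*=\Big(1-\sum_{j\ge j_0}\tau_j\Big)F+\sum_{j\ge j_0}\tau_jF(\cdot\mid S_{j0}),\tag{9}
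$$
which is mutually absolutely continuous with $F$.

*Step 2: the given design needs more than $n_j$ patients.* Since $h\ge0$, we have $\ell(h)\ge\delta_j$, so $h$ is feasible. Moreover, $U$ is at most a constant times $L_j^2\#\{i:W_i\in Q_j\}$. It therefore has bounded expectation under every outcome distribution.

Apply Lemma S1 to $(\mu^\circ,\mu^+)$, with test $1(U>u)$ and an arbitrary fixed threshold $u''$. This gives
$$
\mathrm{pr}_{\mu^+}(U>u)\le o(1)+\mathrm{pr}_{\mu^+}(U/4>u'')=o(1)+O(1/u'').
$$
Hence $\mathrm{pr}_{\mu^+}(U>u)\to0$. By (5), $N(D)>n_j$ at $\delta=\delta_j$ for large $j$.

*Step 3: a tailored design.* Let $p$ equal 0 on $S_{j0}$, 1 on $S_{j1}$, and $1/2$ elsewhere. We claim that, at $\delta=\delta_j$,
$$
I(p)\ge\{1-o(1)\}q_jL_j^2J_*.\tag{10}
$$
It suffices to consider feasible $g$ with $\|g\|_p^2\le q_jL_j^2J_*$. Each $g_a$ has total oscillation at most 1, and $L^2(F)$ norm $O(\sqrt{q_j})$ outside $Q_j$. Thus $\|g_a\|_\infty=O(1)$, and consequently $\|g_a\|_{L^2(F)}=O(\sqrt{q_j})$.

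The terms of (9) preceding level $j$, including the multiple of $F$, have total mass at most 1 and density $O(1/q_{j-1})$. By Cauchy–Schwarz, they contribute $O(\sqrt{q_j/q_{j-1}})$ to $\ell(g)$. The terms after level $j$ contribute $O(\tau_{j+1})$. Both contributions are $o(\tau_jL_j)$.

The distributions $F(\cdot\mid S_{j0})$ and $F(\cdot\mid S_{j1})$ give the same weight to each interval of $\mathcal P_j$. The corresponding averages of $g_1$ therefore differ by at most $L_j$. Dividing $\ell(g)\ge\delta_j$ by $\tau_j$ gives
$$
\begin{aligned}
L_j\{1+x_{00}+x_{11}-o(1)\}
&\le L_j+\mathrm E(g_0\mid S_{j0})+\mathrm E(g_1\mid S_{j1})\\
&\le L_j+\|g\|_p\sqrt{V/F(Q_j)},
\end{aligned}
$$
where the last step is Cauchy–Schwarz. This proves (10).

Lemma 1(b) now gives $N_{\min}\le\{z^2+o(1)\}/(q_jL_j^2J_*)$. Together with Step 2, this yields $R(D)\ge(u'/z^2)J_*/\bar J$. Let $u'\uparrow z^2$. ∎

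Steps 2 and 3 also apply to the targets $(1-\tau_j)F+\tau_jF(\cdot\mid S_{j0})$, which justifies Remark 2.

**Lemma S3.** *Let $v_1>v_0$ be constant. For each $\pi\in(0,1)$, the supremum of $J_*/\{\pi J_1+(1-\pi)J_0\}$ over tables is at least $C(\pi)$. If $\pi$ minimizes $C$, then $B_0=B_1$ at the minimizing $\theta$, and some table has $J_0=J_1=J_*/C(\pi)$.*

*Proof.* Write $C=C(\pi)$, $e_a=v_a/p_a$ and $d_a=(1-\theta)e_a-\theta e_{1-a}$. Then
$$
v_aB_a=(1-\theta)^2e_a+\theta^2e_{1-a},\qquad \partial_\theta B_a=-2d_a/v_a .
$$
Both parabolas decrease at 0 and increase at 1, so the minimizing $\theta$ is interior. There are two possibilities.

*Case 1: $B_0=B_1=C$ and $d_0d_1<0$.* Set
$$
f_b=\frac{|d_b|}{|d_0|+|d_1|},\qquad
x_{bb}=\frac{(1-\theta)e_b}{f_b},\qquad
x_{1-b,b}=\frac{\theta e_{1-b}}{f_b}.
$$
This is a table, because $x_{00}+x_{11}-x_{01}-x_{10}=d_0/f_0+d_1/f_1=0$. Furthermore,
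$$
x_{00}+x_{11}=\sum_b\{(1-\theta)x_{bb}+\theta x_{1-b,b}\}=\sum_b\frac{v_bB_b}{f_b}=CV,
$$
$$
\pi J_1+(1-\pi)J_0=\sum_{a,b}\frac{f_bx_{ab}^2}{e_a}=\sum_b\frac{v_bB_b}{f_b}=CV .
$$
Thus $J_*=C^2V$, and the ratio equals $C$.

*Case 2: $B_b=C$ and $d_b=0$ for some $b$.* Then $1/(v_bC)=1/e_0+1/e_1$. Take $x_{0b}=x_{1b}=1$ and the other entries zero. Now $\pi J_1+(1-\pi)J_0=f_b/(v_bC)$ and $J_*=1/V$. The ratio tends to $C$ as $f_b\downarrow0$.

Now let $(\pi,\theta)$ jointly minimize $\max(B_0,B_1)$. A minimizer exists because this maximum diverges, uniformly in $\theta$, as $\pi$ approaches 0 or 1. The first-order condition provides weights $\nu_0,\nu_1\ge0$ that sum to one, are positive only where $B_b=C$, and satisfy $\sum_b\nu_b\nabla B_b=0$.

We have $\partial_\pi e_1=-e_1^2/v_1$ and $\partial_\pi e_0=e_0^2/v_0$. Because $v_1>v_0$, the equality $d_b=0$ implies $\partial_\pi B_b>0$. If both terms in the $\theta$-condition $\sum_b\nu_bd_b/v_b=0$ vanished, the $\pi$-condition would therefore fail.

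The two terms are thus nonzero and of opposite sign. Case 1 applies, with $\nu_b\propto v_b/f_b$, and the $\pi$-condition becomes
$$
0=\sum_b\frac{\partial_\pi(v_bB_b)}{f_b}=\sum_bf_b\left(\frac{x_{0b}^2}{v_0}-\frac{x_{1b}^2}{v_1}\right)=J_0-J_1 .\qquad∎
$$

*Completion of the proof.* Lemmas S2 and S3 give $R(D)\ge C(\pi)$ in part (a), and $R(D)\ge\min_\pi C(\pi)$ in part (b). The rest of (a) follows from
$$
C(\pi)\ge\min_\theta B_0=\frac{e_0e_1}{v_0(e_0+e_1)}=\frac1{1-\pi+\pi\kappa^2}.\tag{11}
$$

At a joint minimizer, (7) holds with $\rho=\kappa^{-2}$ and $t>0$. Its two sides have the same sign, so either $t<\kappa$ or $t>1/\kappa$. In the latter case $\theta>1/2$, and Cauchy–Schwarz gives
$$
B_0\ge(1-\theta+\theta/\kappa)^2>\left(\frac{1+1/\kappa}2\right)^2\ge\frac1\kappa\ge C(p_{\rm opt}),
$$
contradicting minimality. Hence $0<t<\kappa$. Equation (7) gives $\pi<1/2$, and (8) gives $\min_\pi C(\pi)\ge\Gamma(\kappa)$. The reverse inequality was proved in S3.

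Since $1/2$ is not a minimizer, $\Gamma(\kappa)<C(1/2)=2/(1+\kappa^2)<1/\kappa$. Finally, the triangle inequality in $\mathbb R^2$ gives $\sum_a\sqrt{v_aB_a}\ge\sqrt{e_0+e_1}$, so $C(\pi)\ge(e_0+e_1)/(\sigma_0+\sigma_1)^2$. Multiplying this by (11) yields
$$
C(\pi)^2\ge\frac1{\pi(1-\pi)(1+\kappa)^2}\ge\frac4{(1+\kappa)^2},
$$
which completes (4). ∎
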